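\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Bias Correction with the Delete-1 Jackknife:\\ A Short Proof of the Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiao and Han determined the worst-case bias of the delete-$1$ jackknife of order $r$ for estimating $f(p)$ in the binomial model. If $f$ has $s$ bounded derivatives, the rate is $\max\{n^{r-1-s},n^{-s/2},n^{-r}\}$. We give a short, self-contained proof for all $r$ and $s$. The upper bound rests on the fact that one difference in the sample size costs at most two derivatives of $f$. It needs no tail or local estimates for the binomial distribution, and holds for any distribution on $[0,1]$. The matching lower bounds come from a cosine at three frequencies.
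\end{abstract}

\section{Introduction}

The jackknife reduces the bias of an estimator by combining its values at several sample sizes; see \cite{Quenouille,SGO,Efron}. Its usual justification is an expansion of the bias in powers of $1/n$, whose leading terms the combination removes. When the sample sizes are consecutive, the coefficients are large, and the remainder of the expansion needs more care.

Take the binomial model, in which $X_1,X_2,\ldots$ are i.i.d.\ $\mathsf{Bern}(p)$ and $\hat p_k=(X_1+\cdots+X_k)/k$. If $e_k=\EE_pf(\hat p_k)-f(p)$, then the ordinary jackknife has bias $ne_n-(n-1)e_{n-1}$. For $f$ with two bounded derivatives, Taylor's theorem gives $e_k=O(1/k)$, which bounds this bias only by $O(1)$. The true bound is $O(1/n)$. For the jackknife of order $r$, the same reasoning loses a factor $n^{r-1}$. One must therefore show that the remainders at neighboring sample sizes cancel.

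Jiao and Han \cite{JH} did this and found the sharp rates. Their Theorem~3 is the main result proved in that paper, and it is our subject, together with the accompanying lower bounds. (Their results on bounded coefficients and on the bootstrap are drawn largely from the approximation theory literature, such as \cite{DT}, and are not revisited here.) Their proof reduces $f$ to the truncated powers $(x-t)_+^{s-1}$, and bounds the differences in $k$ of $\EE_p(\hat p_k-t)_+^{s-1}$ in four ranges of $(p,t)$. This takes a multinomial expansion, Chernoff bounds, Stirling's formula, and an analysis of the sample paths that cross $t$. Their lower bound for small $s$ requires a converse to these estimates.

We know of no other proof. Koltchinskii \cite{Koltchinskii} carried the higher order jackknife to covariance operators, but with bounded coefficients, for which no cancellation of remainders is needed. Lin et al.\ \cite{Lin} analyzed the ordinary delete-$1$ jackknife for smooth functionals of $Z$-estimators.

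In this paper we reverse the order of the steps: we first smooth $f$ at scale $1/n$, and then take differences. The trivial bound on the smoothing error is already within the required rate, so no estimate for truncated powers is needed. For the smooth part, all the cancellation comes from one second order Taylor formula, raised to the power $r-1$.

\emph{Notation:} Throughout, $r\ge1$, $s\ge0$ and $n\ge r$ are integers, and
\[
m=r-1,\qquad N=n-m,\qquad\text{so that}\quad n/r\le N\le n.
\]
We put $\xi_i=X_i-p$ and $W_k=\xi_1+\cdots+\xi_k$, so that $\hat p_k=p+W_k/k$. The forward difference $\Delta a_k=a_{k+1}-a_k$ always acts on the sample size $k$. The supremum norms on $[0,1]$ and on $\RR$ are $\|\cdot\|$ and $\|\cdot\|_\RR$. The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $r$ and on the order of the derivatives or moments in question, and never on $n$, $k$, $p$ or $f$.

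\begin{remark}[Origin of the ingredients]
The difference formula \eqref{eq.bias} below, the treatment of the Taylor polynomial of $f$, and the use of nested samples are as in \cite{JH}. Expanding the effect of one centered summand to second order is the device of Lindeberg's proof of the central limit theorem, put in operator form by Trotter \cite{Trotter}. The link between $\Delta\EE_pf(\hat p_k)$ and the second order behavior of $f$ goes back to Temple \cite{Temple} and Aram\u{a} \cite{Arama}. Splitting $f$ into a smooth part and a small part is the standard $K$-functional argument \cite[Chap.~6]{DL}, also reviewed in \cite{JH}. The lower bound uses the classical view of the jackknife as extrapolation in $1/k$ \cite{SGO}, \cite[Sec.~2.3]{Efron}. Our contribution is to combine these ideas into a short proof.
\end{remark}

\subsection{The upper bound}

\begin{definition}[Delete-$1$ $r$-jackknife \cite{JH}]
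Let $U_k$ be the average of $f(k^{-1}\sum_{i\in I}X_i)$ over all $I\subseteq\{1,\ldots,n\}$ of size $k$. The estimator is $\hat f_r=\sum_{k=N}^nC_kU_k$, where
\begin{equation}\label{eq.coef}
C_k=\prod_{\substack{N\le l\le n\\ l\ne k}}\frac{k}{k-l}
=\frac{(-1)^{n-k}}{m!}\binom{m}{n-k}k^m .
\end{equation}
We denote its bias by $b_n[f](p)=\EE_p\hat f_r-f(p)$.
\end{definition}

Since $\EE_pU_k=\EE_pf(\hat p_k)$ and $\Delta^mk^m=m!$, we have
\begin{equation}\label{eq.bias}
b_n[f](p)=\frac1{m!}\,\Delta^m\Big(k^m\big(\EE_pf(\hat p_k)-f(p)\big)\Big)\Big|_{k=N}.
\end{equation}
In particular $b_n$ is linear, and
\begin{equation}\label{eq.trivial}
\|b_n[f]\|\lesssim n^m\|f\|.
\end{equation}

\begin{condition}[Condition $D_s$ \cite{JH}]
A function $f:[0,1]\to\RR$ satisfies $D_0$ with parameter $L$ if it is measurable and $\|f\|\le L$. For $s\ge1$, it satisfies $D_s$ with parameter $L$ if $f^{(s-1)}$ is absolutely continuous and $|f^{(i)}|\le L$ on $[0,1]$ for $0\le i\le s$. For $i=s$ we need this only almost everywhere.
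\end{condition}

\begin{theorem}[{\cite[Theorem 3]{JH}}]\label{thm.upper}
If $f$ satisfies $D_s$ with parameter $L$, then $\|b_n[f]\|\lesssim L\rho_n$, where
\[
\rho_n=\max\{n^{r-1-s},n^{-s/2},n^{-r}\}=
\begin{cases}
n^{r-s-1}&\text{if }0\le s\le 2r-2,\\
n^{-(r-1/2)}&\text{if }s=2r-1,\\
n^{-r}&\text{if }s\ge2r.
\end{cases}
\]
The implied constant depends only on $r$ and $s$.
\end{theorem}

\begin{remark}
The proof uses only that the $X_i$ are i.i.d., take values in $[0,1]$, and have mean $p$. The bound therefore holds uniformly over all distributions on $[0,1]$.
\end{remark}

\subsection{The lower bounds}

Each of the three rates is attained, as in \cite[Theorems 4 and 5]{JH}.

\begin{theorem}\label{thm.lower}
For every $n\ge r$ there is $f\in C^\infty[0,1]$ with $\|f^{(i)}\|\le1$ for $0\le i\le s$ and $\|b_n[f]\|\gtrsim\rho_n$. If $s\ge2r$, one function $f$ works for all $n$.
\end{theorem}

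\begin{remark}
For $s\in\{2r-2,2r-1\}$, the lower bound in \cite[Theorem 5]{JH} is worded for a single $f\in C^s[0,1]$, but the function must be allowed to depend on $n$. Indeed, write a fixed $f\in C^s[0,1]$ as a polynomial plus a function satisfying $D_s$ with parameter $\varepsilon$. Theorem~\ref{thm.upper}, applied to the polynomial with $2r$ in place of $s$ and then to the other summand, gives $\limsup_n n^{s/2}\|b_n[f]\|\lesssim\varepsilon$. Hence $\|b_n[f]\|=o(n^{-s/2})$.
\end{remark}

Section~\ref{sec.main} states three lemmas and deduces the theorems from them. Appendix~\ref{app.aux} records two standard facts, on moments and on smoothing. The three lemmas are proved in Appendix~\ref{app.main}, and the two standard facts in Appendix~\ref{app.auxproofs}.

\section{Delete-1 jackknife bias correction}\label{sec.main}

\subsection{Theorem~\ref{thm.upper}}

We regard the sequence in \eqref{eq.bias} as the mean of a function $F(x,t)$ along the walk $(W_k,k)$. Because the steps $\xi_i$ are centered, each difference in $k$ yields either one derivative in $t$ or two derivatives in $x$.

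\begin{lemma}\label{lem.diff}
For $F\in C^\infty(\RR\times(0,\infty))$ and $k\ge1$,
\[
\big|\Delta^m\,\EE_pF(W_k,k)\big|\le
2^m\,\EE_p\Bigg[\max_{0\le j\le m}\
\sup_{\substack{|x-W_k|\le m\\ k\le t\le k+m}}
\big|\partial_t^{m-j}\partial_x^{2j}F(x,t)\big|\Bigg].
\]
\end{lemma}

We apply this to $F(x,t)=t^mg(x/t)$, where $g$ is a Taylor remainder of $f$ at $p$. For $t$ near $n$ and $|x|$ of order $\sqrt n$, both $\partial_t$ and $\partial_x^2$ gain a factor $1/n$. The $m$ differences thus offset the factor $t^m$, at the cost of at most $2m$ derivatives. The precise outcome is as follows.

\begin{lemma}\label{lem.smooth}
Let $q\ge\max\{2m,1\}$ be an integer. If $f\in C^\infty(\RR)$ and $\|f^{(i)}\|_\RR\le M$ for $0\le i\le q$, then
\[
\|b_n[f]\|\lesssim M\,(n^{-q/2}+n^{-r}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
For $s=0$ the claim is \eqref{eq.trivial}. Let $s\ge1$ and $q=\max\{s,2m\}$. Smoothing at scale $h=1/n$ (Lemma~\ref{lem.mollify} in Appendix~\ref{app.aux}) gives $f_h\in C^\infty(\RR)$ with
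\[
\|f-f_h\|\lesssim Ln^{-s},\qquad
\max_{0\le i\le q}\|f_h^{(i)}\|_\RR\lesssim Ln^{q-s}.
\]
Apply \eqref{eq.trivial} to $f-f_h$ and Lemma~\ref{lem.smooth} to $f_h$:
\[
\|b_n[f]\|\lesssim Ln^{m-s}+Ln^{q-s}(n^{-q/2}+n^{-r}).
\]
If $s\le2m$, then $q=2m$ and the right side is at most $3Ln^{m-s}$. Otherwise $q=s$ and it equals $L(n^{m-s}+n^{-s/2}+n^{-r})$. In both cases it is at most $3L\rho_n$.
\end{proof}

\subsection{Theorem~\ref{thm.lower}}

Let $c_\omega(x)=\cos(\omega(2x-1))$. At $p=1/2$, the variable $2\hat p_k-1$ is the mean of $k$ independent uniform signs. Hence
\begin{equation}\label{eq.cos}
b_n[c_\omega](1/2)=\sum_{k=N}^nC_k\cos^k(\omega/k)-1 .
\end{equation}

\begin{lemma}\label{lem.cos}
The quantity \eqref{eq.cos} has the following properties.
\begin{enumerate}
\item If $m\ge1$, then $n^{-m}|b_n[c_{\pi n}](1/2)|\to2^m/m!$ as $n\to\infty$.
\item There is $\omega_0\ge2$, depending only on $r$, such that $|b_n[c_\omega](1/2)|\gtrsim(\omega^2/n)^r$ whenever $\omega_0\le\omega\le\sqrt N$.
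\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Take $f=(2\omega)^{-s}c_\omega$, where
\[
\omega=\begin{cases}
\pi n&\text{if }s<2r-2,\\
\sqrt N&\text{if }s\in\{2r-2,2r-1\},\\
\omega_0&\text{if }s\ge2r.
\end{cases}
\]
Since $\omega\ge1$, we have $\|f^{(i)}\|\le1$ for $i\le s$. For all large $n$, Lemma~\ref{lem.cos} bounds $|b_n[f](1/2)|$ below by a positive constant times $n^{m-s}$, $n^{-s/2}$ and $n^{-r}$, respectively. For each of the finitely many remaining $n$ we have $\|b_n[f]\|>0$, because $\EE_p\hat f_r$ is a polynomial in $p$ and $f$ is not. Decreasing the constant covers these $n$ as well.
\end{proof}

\appendices

\section{Auxiliary lemmas}\label{app.aux}

\begin{lemma}[Moments]\label{lem.moments}
For each integer $j\ge1$, the moment $\EE_pW_k^j$ is a polynomial in $k$ of degree at most $j/2$, with coefficients bounded in terms of $j$ alone. Moreover, $\EE_p|W_k|^j\lesssim k^{j/2}$.
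\end{lemma}

\begin{lemma}[Smoothing]\label{lem.mollify}
Let $q\ge s\ge1$ be integers and $0<h\le1$. If $f$ satisfies $D_s$ with parameter $L$, then there is $f_h\in C^\infty(\RR)$ with $\|f-f_h\|\lesssim Lh^s$ and $\|f_h^{(i)}\|_\RR\lesssim Lh^{s-q}$ for $0\le i\le q$.
\end{lemma}

\section{Proofs of main lemmas}\label{app.main}

\subsection{Proof of Lemma~\ref{lem.diff}}

Define $AF(x,t)=\EE_pF(x+\xi_1,t+1)-F(x,t)$. By independence, $\Delta\EE_pF(W_k,k)=\EE_p(AF)(W_k,k)$, and therefore
\[
\Delta^m\EE_pF(W_k,k)=\EE_p(A^mF)(W_k,k).
\]
Expand $F(x+\xi_1,t+1)$ about $(x,t+1)$, with the second order remainder in integral form. The linear term has mean zero, so
\[
A=P\,\partial_t+Q\,\partial_x^2,
\]
where
\[
PG(x,t)=\int_0^1G(x,t+u)\,du,\qquad
QG(x,t)=\EE_p\Big[\xi_1^2\int_0^1(1-u)\,G(x+u\xi_1,t+1)\,du\Big].
\]
Both $P$ and $Q$ integrate translates of $G$ against a nonnegative measure on $[-1,1]\times[0,1]$ of mass at most one. They therefore commute with each other and with $\partial_t$ and $\partial_x$, and the binomial theorem gives
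\[
A^mF=\sum_{j=0}^m\binom mjP^{m-j}Q^j\,\partial_t^{m-j}\partial_x^{2j}F .
\]
Each $P^{m-j}Q^j$ integrates translates against a nonnegative measure on $[-m,m]\times[0,m]$ of mass at most one. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem.smooth}}

Fix $p$ and write
\[
f(p+y)-f(p)=\sum_{j=1}^{q-1}\frac{f^{(j)}(p)}{j!}\,y^j+g(y).
\]
By Taylor's theorem,
\begin{equation}\label{eq.g}
|g^{(i)}(y)|\le M|y|^{q-i}\qquad(0\le i\le q,\ y\in\RR).
\end{equation}
We substitute $y=W_k/k$ and bound the contributions of the polynomial and of $g$ to \eqref{eq.bias}.

\subsubsection{The polynomial}
By Lemma~\ref{lem.moments}, $k^m\EE_p(W_k/k)^j$ is a linear combination, with bounded coefficients, of the powers $k^{m-i}$ with $1\le i\le j$. If $i\le m$, then $\Delta^mk^{m-i}=0$. If $i\ge r$, then $\Delta^mk^{m-i}|_{k=N}$ is an average of the $m$-th derivative of $t^{m-i}$ over $[N,n]$, so it is $O(N^{-i})=O(n^{-r})$. The polynomial thus contributes $O(Mn^{-r})$.

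\subsubsection{The remainder}
The contribution of $g$ is $\frac1{m!}\Delta^m\EE_pF(W_k,k)|_{k=N}$, where $F(x,t)=t^mg(x/t)$. With $y=x/t$, and for any real $a$ and smooth $\phi$, we have
\[
\partial_x^{2j}F=t^{m-2j}g^{(2j)}(y),\qquad
\partial_t\big(t^a\phi(y)\big)=t^{a-1}\big(a\phi(y)-y\phi'(y)\big).
\]
Applying the second rule $m-j$ times gives, for $0\le j\le m$,
\[
\partial_t^{m-j}\partial_x^{2j}F=t^{-j}\sum_{l=0}^{m-j}\gamma_{j,l}\,y^l\,g^{(2j+l)}(y),
\]
with constants $\gamma_{j,l}$ depending only on $m$, $j$ and $l$. Here $2j+l\le2m\le q$, so \eqref{eq.g} applies to every term and yields
\[
\big|\partial_t^{m-j}\partial_x^{2j}F\big|\lesssim M\,t^{-j}|y|^{q-2j}\le M\big(t^{-1/2}+|x|/t\big)^q .
\]
By Lemmas~\ref{lem.diff} and~\ref{lem.moments}, the contribution of $g$ is, in absolute value,
\[
\lesssim M\,\EE_p\Big(N^{-1/2}+\frac{|W_N|+m}{N}\Big)^q\lesssim MN^{-q/2}\lesssim Mn^{-q/2}.
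\]
None of the constants depends on $p$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem.cos}}

For the first part, note that for $N\le k\le n$,
\[
\cos^k(\pi n/k)=(-1)^k\cos^k\big(\pi(n-k)/k\big)=(-1)^k\big(1+O(1/n)\big).
\]
The $C_k$ also alternate in sign. Hence \eqref{eq.cos} equals $(-1)^n(1+O(1/n))\sum_k|C_k|-1$, and $n^{-m}\sum_k|C_k|\to2^m/m!$ by \eqref{eq.coef}.

For the second part, let $\omega\ge2$ and define
\[
\Psi_\omega(v)=\exp\Big(\frac{\omega^2}{v}\log\cos\frac v\omega\Big),\qquad\Psi_\omega(0)=1 .
\]
The function $\log\cos z=-z^2/2+O(z^4)$ is analytic for $|z|<\pi/2$. So $\Psi_\omega$ is analytic in the disc $|v|<2$, and converges there uniformly to $e^{-v/2}$ as $\omega\to\infty$. Its derivatives then converge uniformly on $[0,1]$. Since $e^{-1/2}>1/2$, there is $\omega_0\ge2$ such that $|\Psi_\omega^{(r)}|\ge2^{-r-1}$ on $[0,1]$ for all $\omega\ge\omega_0$.

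Let $\omega_0\le\omega\le\sqrt N$. The $r$ nodes $v_k=\omega^2/k$, $N\le k\le n$, lie in $(0,1]$, and
\[
\cos^k(\omega/k)=\Psi_\omega(v_k),\qquad C_k=\prod_{l\ne k}\frac{0-v_l}{v_k-v_l}.
\]
Thus \eqref{eq.cos} is the error at $v=0$ of the polynomial that interpolates $\Psi_\omega$ at these nodes. By the remainder formula for Lagrange interpolation, there is $\zeta\in[0,1]$ with
\[
\big|b_n[c_\omega](1/2)\big|=\frac{|\Psi_\omega^{(r)}(\zeta)|}{r!}\prod_{k=N}^nv_k
\ge\frac1{2^{r+1}\,r!}\Big(\frac{\omega^2}n\Big)^r ,
\]
as claimed. \qed

\section{Proofs of auxiliary lemmas}\label{app.auxproofs}

\subsection{Proof of Lemma~\ref{lem.moments}}

Expand $W_k^j$, and group the products $\xi_{i_1}\cdots\xi_{i_j}$ by the partition $\sigma$ of $\{1,\ldots,j\}$ that records which indices coincide:
\[
\EE_pW_k^j=\sum_\sigma k(k-1)\cdots(k-|\sigma|+1)\prod_{B\in\sigma}\EE_p\xi_1^{|B|}.
\]
A partition with a singleton block contributes zero, and every other partition has at most $j/2$ blocks. As $|\xi_1|\le1$, the first claim follows. The second follows from $\EE_p|W_k|^j\le(\EE_pW_k^{2j})^{1/2}$. \qed

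\subsection{Proof of Lemma~\ref{lem.mollify}}

Continue $f$ beyond $0$ and $1$ by its Taylor polynomials of degree $s-1$ at those points, and multiply by a fixed function in $C_c^\infty(\RR)$ that equals one on $[0,1]$. The extension, still called $f$, has a Lipschitz derivative of order $s-1$, and its derivatives up to order $s$ are $O(L)$ almost everywhere on $\RR$.

Fix $\kappa\in C_c^\infty(\RR)$ with $\int\kappa=1$ and $\int u^i\kappa(u)\,du=0$ for $1\le i<s$. A nonnegative bump times a suitable polynomial of degree less than $s$ will do, since the Gram matrix of the monomials with respect to the bump is invertible. Put $f_h(x)=\int f(x-hu)\kappa(u)\,du$. Expanding $f(x-hu)$ about $x$ gives $\|f-f_h\|\lesssim Lh^s$. For $i\le s$, differentiation under the integral gives $\|f_h^{(i)}\|_\RR\lesssim L$. For $s<i\le q$,
\[
f_h^{(i)}(x)=h^{s-i}\int f^{(s)}(x-hu)\,\kappa^{(i-s)}(u)\,du=O(Lh^{s-i}).
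\]
Since $h\le1$, both bounds are $O(Lh^{s-q})$. \qed

\end{document}
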